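\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\semi}{sc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On Completely Monotone Learning Curves\\ and Infinite Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin \cite{SY25} showed that maximum likelihood has completely monotone forward KL learning curves in Gaussian and Gamma models: each observation helps, each helps less than the previous one, and so on to all orders.
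We determine which real distributions with finite variance behave this way under every convex loss.
The risk of the sample mean is completely monotone in the sample size for every convex loss if and only if the distribution is infinitely divisible with a L\'evy density that is completely monotone on each half-line.
This is the Bondesson class.
The same class is characterized by complete monotonicity of the reverse KL risk of maximum likelihood in all, possibly mis-specified, regular one-parameter natural exponential families with mean space $\R$.
Within the class, the learning curve is an explicit Laplace transform built from a free convolution.

In $\R^d$, Gaussians have the property when $d\le4$, and no law with finite nonsingular covariance has it when $d\ge5$.
Finally, for forward KL divergence, we give an exact criterion on the data under which fitting a centered univariate Gaussian has a completely monotone learning curve.
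We verify it for every symmetric log-concave density.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{learning curve} records the average loss of an estimator as a function of the sample size.
One expects each new observation to help, and to help less than the previous one did.
Already the first expectation can fail \cite{VML19,LVM19}, and Viering and Loog \cite{VL22} asked whether it holds for the maximum likelihood estimator (MLE) in well-specified models.
For Gaussian and Gamma models, Sellke and Yin \cite{SY25} proved much more.
The forward Kullback--Leibler (KL) risk $r_n$ is \emph{completely monotone}:
\begin{equation}
\label{eq:cm}
\sum_{j=0}^k(-1)^j\binom kj r_{n+j}\ge0\qquad\text{for all }k\ge0.
\end{equation}
The case $k=1$ is monotonicity and the case $k=2$ is the law of diminishing returns.
Together the inequalities say that the curve is a mixture of decaying exponentials.

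The proofs in \cite{SY25} use digamma formulas that are particular to those distributions and to that loss.
Ordinary monotonicity, on the other hand, has a general explanation when the loss is convex.
Marshall and Proschan \cite{MP65} showed that $\E[\phi(\bar X_n)]$ is nonincreasing for every convex $\phi$ and every IID sample, and \cite{SY25} deduce from this that the reverse KL risk is monotone in exponential families.
No such statement holds at the next order.
For uniform random signs, the first four values of $\E|\bar X_n|$ are
\begin{equation}
\label{eq:signs}
1,\quad \tfrac12,\quad \tfrac12,\quad \tfrac38,
\end{equation}
so the third observation is worthless and the fourth is not.
This suggests the following question.

\begin{center}
\parbox{0.85\textwidth}{\emph{For which distributions is the learning curve of the sample mean completely monotone under every convex loss?}}
\end{center}

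We answer it for real random variables with finite variance.
The answer includes the Gaussian and Gamma laws, and also laws such as the lognormal, for which the distribution of the sample mean has no known closed form.
It excludes every nonconstant bounded or lattice law.
In particular, a property of finite-sample learning curves forces the data distribution to be infinitely divisible.
We then find the dimension at which the phenomenon disappears.
Last, we return to the nonconvex forward KL loss and to the example of \cite{VML19} that motivated \cite{SY25}, namely fitting a Gaussian variance.

\subsection*{Statement on AI Assistance}

This paper and its proofs were produced by an AI model, starting from \cite{SY25}.
They have not been checked by a human referee.

\subsection{Main Results}

Let $X_1,X_2,\dots$ be IID copies of a random variable $X$ with mean $\mu$, and let $\bar X_n=\frac1n\sum_{i\le n}X_i$.
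The learning curve of a convex loss $\phi$ is
\[
R_n(\phi):=\E[\phi(\bar X_n)]-\phi(\mu)\in[0,\infty].
\]
Curves may be infinite for small $n$.
We call a curve \emph{completely monotone} if it remains finite and satisfies \eqref{eq:cm} from the first index at which it is finite.
We call it \emph{eventually completely monotone} if \eqref{eq:cm} holds for all $n\ge N$, for some $N$ that does not depend on $k$.

\medskip
\noindent\textbf{The classification.}
A real random variable is in the \emph{Bondesson class} if it is infinitely divisible and its L\'evy measure has a density $\ell$ such that $\ell(x)$ and $\ell(-x)$ are completely monotone functions on $(0,\infty)$.
A Gaussian component is allowed, and $\ell$ may vanish.
The class contains the Gaussian, Gamma, inverse Gaussian, Laplace, logistic, Gumbel, lognormal, Pareto and Student laws, and all mixtures of exponential laws \cite{Bon92}.

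To relate this to maximum likelihood, consider a regular natural exponential family $P_\theta(dx)=e^{\theta x-A(\theta)}\nu(dx)$ on $\R$ whose mean space is all of $\R$.
We do not assume that it contains the law of $X$.
The MLE $\widehat\theta_n$ solves $A'(\widehat\theta_n)=\bar X_n$, and it converges to the solution $\theta_*$ of $A'(\theta_*)=\mu$.
The reverse KL learning curve is
\[
\widetilde{\mathcal E}_n:=\E\big[\KL(P_{\widehat\theta_n}\,\|\,P_{\theta_*})\big].
\]

\begin{theorem}
\label{thm:main}
Let $X$ be a nonconstant real random variable with finite variance. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $X$ is in the Bondesson class.
\item $R_n(\phi)$ is completely monotone for every continuous convex function $\phi$ on an interval that contains $X$ almost surely.
\item $R_n(\phi)$ is eventually completely monotone for every $\phi\in C^2(\R)$ with $1\le\phi''\le2$.
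\item $\widetilde{\mathcal E}_n$ is completely monotone for every regular natural exponential family with mean space $\R$.
\end{enumerate}
When these hold and $\phi$ is strictly convex, the inequalities \eqref{eq:cm} in (b) are strict.
\end{theorem}

In (c) the starting index may depend on $\phi$.
So outside the Bondesson class there is a single smooth, strongly convex loss whose curve violates \eqref{eq:cm} at arbitrarily large sample sizes.
The main step is the implication (c)$\Rightarrow$(a), proved in Section~\ref{sec:converse}.
We extend the characteristic function of $\bar X_n$ holomorphically in $n$, and then use the fact that a mean of $kn$ observations is a mean of $k$ independent means.

\medskip
\noindent\textbf{The Laplace representation.}
The implication (a)$\Rightarrow$(b) comes with an explicit kernel.
Write $v=\frac12\operatorname{Var}(X)$.
We recall in Section~\ref{sec:prelim} that $X$ is in the Bondesson class exactly when
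\begin{equation}
\label{eq:bondesson}
\E[e^{i\xi X}]=\exp\Big(i\mu\xi-v\int\frac{\xi^2}{1-i\omega\xi}\,\beta(d\omega)\Big),\qquad\xi\in\R,
\end{equation}
for a probability measure $\beta$ on $\R$.
Let $\beta_s$ be the image of $\beta$ under $\omega\mapsto s\omega$.
Let $\semi_r$ be the centered semicircle law of variance $r$, and let $\boxplus$ denote free additive convolution.

\begin{theorem}
\label{thm:kernel}
Suppose $X$ satisfies \eqref{eq:bondesson} with $v>0$, and set $\kappa_s:=\beta_s\boxplus\semi_{vs}$.
For all $n\ge1$ and all $\phi\in C^2(\R)$ with bounded second derivative,
\begin{equation}
\label{eq:kernel}
\E[\phi(\bar X_n)]=\phi(\mu)+v\int_0^\infty e^{-ns}\Big(\int\phi''(\mu+u)\,\kappa_s(du)\Big)ds.
\end{equation}
\end{theorem}

Thus one family of probability measures $\kappa_s$, independent of $n$ and $\phi$, generates all of these learning curves.
For a Gaussian, $\beta=\delta_0$ and $\kappa_s$ is a semicircle law.

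\medskip
\noindent\textbf{Well-specified exponential families.}
Theorem~\ref{thm:main} upgrades the reverse KL monotonicity of \cite[Proposition 1.5]{SY25} in many one-parameter models, including ones where the MLE has no closed form.

\begin{corollary}
\label{cor:reverse}
Consider a well-specified regular one-parameter exponential family in which the MLE exists almost surely.
If the sufficient statistic is in the Bondesson class under the true parameter, then the reverse KL learning curve is completely monotone.
This covers the Gamma family with either the scale or the shape unknown, the inverse Gaussian family with unknown mean, and the Beta family with one shape parameter unknown.
\end{corollary}

Proposition~\ref{prop:examples} shows that without the Bondesson assumption the reverse KL curve need not be convex.
It also shows that the corollary does not extend to forward KL divergence.

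\medskip
\noindent\textbf{Higher dimensions.}
For random vectors there is a sharp threshold.

\begin{theorem}
\label{thm:dimension}
Let $X$ be a random vector in $\R^d$ with mean $\mu$ and finite nonsingular covariance $\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $d\le4$ and $X$ is Gaussian, then $R_n(\phi)$ is completely monotone for every convex $\phi:\R^d\to\R$.
\item If $d\ge5$, then for all sufficiently small $r>0$ the learning curve of the convex loss $\phi_r(x)=(|\Sigma^{-1/2}(x-\mu)|-r)_+$ is not completely monotone.
\end{enumerate}
\end{theorem}

We do not classify the non-Gaussian laws in dimensions $2$, $3$ and $4$.
For losses built from one-dimensional projections, Theorem~\ref{thm:main} applies in every dimension.
Here is the consequence for the centered Gaussian model of \cite{SY25}.

\begin{corollary}
\label{cor:wishart}
Let $Z_1,Z_2,\dots$ be IID $\mathcal N(0,\Sigma_*)$ in any dimension, and let $\widehat\Sigma_n=\frac1n\sum_{i\le n}Z_iZ_i^\top$.
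For every matrix $M$ and convex $\phi:\R\to[0,\infty)$, the curve $\E[\phi(\operatorname{tr}(M\widehat\Sigma_n))]$ is completely monotone.
So are $\E\|\widehat\Sigma_n-\Sigma_*\|_F$ and $\E\sum_{i,j}|(\widehat\Sigma_n-\Sigma_*)_{ij}|^p$ for $p\ge1$.
\end{corollary}

\medskip
\noindent\textbf{Forward KL divergence.}
Suppose we fit a centered Gaussian to IID real data $Z_i$ with second moment $\sigma_*^2\in(0,\infty)$, using the MLE $\widehat\sigma_n^2=\frac1n\sum_{i\le n}Z_i^2$.
The excess log loss over the best centered Gaussian is
\[
\mathcal E_n:=\E\big[\KL(\mathcal N(0,\sigma_*^2)\,\|\,\mathcal N(0,\widehat\sigma_n^2))\big]
=\frac12\,\E\Big[\log\bar Y_n+\frac1{\bar Y_n}-1\Big],\qquad Y_i:=\frac{Z_i^2}{\sigma_*^2}.
\]
This is Example II of \cite{VML19}.
It can be non-monotone for non-Gaussian data \cite{VML19}, and it is completely monotone for Gaussian data \cite{SY25}.
The loss is not convex in $\bar Y_n$, so Theorem~\ref{thm:main} does not apply.
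We can nevertheless say exactly which data distributions give complete monotonicity.

\begin{theorem}
\label{thm:forward}
Let $Y>0$ be nonconstant with $\E Y=1$, and put $\Psi(y)=-\log\E[e^{-yY}]$.
Assume that $\mathcal E_n$ is finite for some $n$.
\begin{enumerate}[label=(\roman*)]
\item The curve $\mathcal E_n$ is completely monotone if and only if
\begin{equation}
\label{eq:b}
b(y):=-\frac{\Psi''(y)}{\Psi'(y)^2}+\frac{\Psi'(y)}{\Psi(y)}-\frac1y\;\ge\;0\qquad\text{for all }y>0.
\end{equation}
\item Condition \eqref{eq:b} holds if $\E Y^2<\infty$ and $\Psi'\Psi'''\le7(\Psi'')^2$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

For a Gamma law one has $\Psi'\Psi'''=2(\Psi'')^2$.
So (ii) recovers the complete monotonicity in \cite{SY25} for the Gamma scale and for the centered univariate Gaussian.
The next result shows that the latter does not depend on well-specification.

\begin{theorem}
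\label{thm:logconcave}
Suppose the data $Z_i$ have a symmetric log-concave density on $\R$.
Then $\mathcal E_n$ is finite exactly for $n\ge3$, and it is completely monotone, with strict inequalities in \eqref{eq:cm}.
\end{theorem}

Marginals of log-concave densities are log-concave.
Summing over coordinates, the same conclusion therefore holds when a centered Gaussian with diagonal covariance is fitted to any symmetric log-concave density on $\R^d$.
Our forward KL results do not cover a full covariance matrix or an unknown mean, which \cite{SY25} treat for Gaussian data.

\subsection{Other Related Work}

The inequality of \cite{MP65} has been applied to importance-weighted variational bounds \cite{MF22} and to ensembles \cite{MG25}.
Lamkin and Tkocz \cite{LT20} obtained a second-order statement: $\E[\phi(\bar X_n)]$ is log-convex in $n$ when $X\ge0$ and the function $\phi$ is itself completely monotone.
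A different line of work modifies a learning rule in order to make it monotone \cite{Pes22,BDK22}.

The Bondesson class is studied in \cite{Bon92,BMS06}.
The corresponding L\'evy processes $S_t$ were considered by Rogers \cite{Rog83}.
The work closest to ours is that of Kwa\'snicki \cite{Kwa19}, who proved that certain ratios of their Wiener--Hopf factors are complete Bernstein functions of the temporal variable.
Taking logarithms in \cite[Theorem 1.1]{Kwa19} shows that $t^{-1}\E[1-e^{-\xi S_t};S_t>0]$ is completely monotone in $t$, and letting $\xi\downarrow0$ gives another route to our implication (a)$\Rightarrow$(b).
We prove that implication independently, by a moment computation that identifies the kernel.
The description of the class by a holomorphic extension of the characteristic exponent, which we reach at the end of Section~\ref{sec:converse}, is also from \cite{Rog83} and \cite[Theorem 3.3]{Kwa19}.
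To our knowledge, the converse in Theorem~\ref{thm:main}, formula \eqref{eq:kernel}, and Theorems~\ref{thm:dimension}, \ref{thm:forward} and \ref{thm:logconcave} are new.

Section~\ref{sec:forward} starts from the classical Laplace integrals for $1/x$ and $\log x$.
See \cite{MS20} for other uses of the latter with IID sums.

\section{Completely monotone sequences and Bondesson laws}
\label{sec:prelim}

By Hausdorff's theorem \cite[Section VII.3]{Fel71}, a sequence $(r_n)_{n\ge N}$ satisfies \eqref{eq:cm} if and only if
\begin{equation}
\label{eq:hausdorff}
r_n=\int_{[0,1]}x^{n-N}\rho(dx)
\end{equation}
for a finite positive measure $\rho$.
A finite signed measure on $[0,1]$ is determined by its moments.
Complete monotonicity is preserved by positive mixtures and pointwise limits, and by passing to a subsequence $(r_{mj})_j$.
If $r_n>0$ for all $n\ge N$ and $r_n\to0$, then $\rho$ charges $(0,1)$, so all the inequalities \eqref{eq:cm} are strict.

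Next we express every learning curve through the curves of absolute losses.
For a nonconstant real $X$ with variance $2v<\infty$, set
\[
a_n(u):=\tfrac12\big(\E|\bar X_n-u|-|\mu-u|\big)\ge0.
\]
This function is continuous in $u$, and it tends to $0$ as $n\to\infty$.

\begin{lemma}
\label{lem:taylor}
If $\phi$ is continuous and convex on an interval $J$ that contains $X$ almost surely, then
\begin{equation}
\label{eq:taylor}
R_n(\phi)=\int_{J^\circ}a_n(u)\,\phi''(du),
\end{equation}
where $\phi''$ is the second derivative measure. In particular $\int a_n(u)\,du=v/n$.
\end{lemma}

\begin{proof}
Let $T_u(x)=(x-u)_+$ for $u>\mu$, and $T_u(x)=(u-x)_+$ for $u\le\mu$.
For $x\in J$,
\[
\phi(x)=\phi(\mu)+\phi'_+(\mu)(x-\mu)+\int_{J^\circ}T_u(x)\,\phi''(du).
\]
At an endpoint of $J$ this follows by continuity and monotone convergence.
Since $\E[T_u(\bar X_n)]=a_n(u)$, Tonelli's theorem gives \eqref{eq:taylor}.
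For the last claim take $\phi(x)=x^2/2$.
\end{proof}

By linearity, \eqref{eq:taylor} also holds for every real or complex $\phi\in C^2(\R)$ with bounded second derivative.
It holds for polynomials when $X$ has moments of all orders.

To derive \eqref{eq:bondesson}, put $\ell_\omega(x)=|\omega|^{-3}e^{-x/\omega}\mathbf 1_{\{x/\omega>0\}}$ for $\omega\ne0$. Then
\[
\int x^2\ell_\omega(x)\,dx=2,\qquad
\int(e^{i\xi x}-1-i\xi x)\,\ell_\omega(x)\,dx=-\frac{\xi^2}{1-i\omega\xi}.
\]
By Bernstein's theorem, the L\'evy densities in the definition of the Bondesson class are positive mixtures of the $\ell_\omega$.
Finite variance means that the mixing measure is finite.
The L\'evy--Khintchine formula then becomes \eqref{eq:bondesson}, where an atom of $\beta$ at $0$ is the Gaussian component.
Conversely, each probability measure $\beta$ gives a Bondesson law with mean $\mu$ and variance $2v$.

Finally, write $G_\alpha(w)=\int(w-u)^{-1}\alpha(du)$ for the Cauchy transform of a probability measure $\alpha$.
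We use three standard facts.

\begin{lemma}[\cite{Voi86,BV93,Bia97}]
\label{lem:free}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\alpha$ is supported in $[-M,M]$, then $\kappa=\alpha\boxplus\semi_r$ is a probability measure supported in $[-M-2\sqrt r,M+2\sqrt r]$, and $G_\kappa(w+rG_\alpha(w))=G_\alpha(w)$ for large $|w|$.
\item The operation $\boxplus$ is defined for all probability measures on $\R$, and it is jointly weakly continuous.
\item Let $G$ be holomorphic on the upper half-plane with $\im G\le0$. If $i\tau G(i\tau)\to1$ as $\tau\to+\infty$, then $G$ is the Cauchy transform of a probability measure.
\end{enumerate}
\end{lemma}

\section{Complete monotonicity in the Bondesson class}
\label{sec:sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We may assume $\mu=0$.
First suppose that $\beta$ is supported in $[-M,M]$.
The characteristic function \eqref{eq:bondesson} is then analytic near $0$.
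Hence $X$ has an exponential moment, and for small complex $z$,
\[
\E[e^{zX}]=e^{zP(z)},\qquad P(z):=v\int\frac{z}{1-\omega z}\,\beta(d\omega)=vG_\beta(1/z).
\]
Write $[z^m]$ for the coefficient of $z^m$ in a Laurent series.
Since $P(0)=0$, for $m\ge2$ we have
\begin{equation}
\label{eq:classical-moments}
\E[\bar X_n^m]=\frac{m!}{n^m}[z^m]e^{nzP(z)}=\sum_{j=1}^{m-1}\frac{m!}{j!}\,n^{j-m}\,[z^{m-j}]P(z)^j.
\end{equation}

We compare this with the moments of $\kappa_s$.
Fix $s>0$ and set $U(z)=s/z+P(z)$.
Apply Lemma~\ref{lem:free}(i) with $\alpha=\beta_s$, $r=vs$ and $w=s/z$.
Since $vs\,G_{\beta_s}(s/z)=P(z)$, it gives
\[
vs\,G_{\kappa_s}(U(z))=U(z)-\frac sz\qquad\text{for small }z\ne0.
\]
When $z$ runs counterclockwise around a small circle, $U(z)$ winds once clockwise around the support of $\kappa_s$.
So for $k\ge0$,
\[
v\int u^k\kappa_s(du)
=-\frac1{2\pi is}\oint U^k\Big(U-\frac sz\Big)U'\,dz
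=\frac1{2\pi i}\oint U^kU'\,\frac{dz}z
=\frac{[z^1]\,U(z)^{k+1}}{k+1}.
\]
Here we used that $U^{k+1}U'$ is a derivative, and then integrated by parts.
Taking $k=m-2$ and expanding the power,
\[
m(m-1)\,v\int u^{m-2}\kappa_s(du)=m\sum_{j=1}^{m-1}\binom{m-1}{j}s^{m-1-j}\,[z^{m-j}]P(z)^j.
\]
Integrate this against $e^{-ns}ds$, using $\int_0^\infty s^{m-1-j}e^{-ns}ds=(m-1-j)!\,n^{j-m}$.
The result is exactly \eqref{eq:classical-moments}.

On the other hand, $\E[\bar X_n^m]=m(m-1)\int u^{m-2}a_n(u)\,du$ by Lemma~\ref{lem:taylor}.
Thus the two finite measures
\[
a_n(u)\,du\qquad\text{and}\qquad v\int_0^\infty e^{-ns}\kappa_s(du)\,ds
\]
have the same moments.
The second has an exponential moment, because $\kappa_s$ is supported in $\{|u|\le Ms+2\sqrt{vs}\}$.
This justifies the interchange of integrals above and shows that the two measures are equal.
Lemma~\ref{lem:taylor} now gives \eqref{eq:kernel}.

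For general $\beta$, let $\beta^{(M)}$ be its image under the map that clips $\omega$ to $[-M,M]$, and let $X^{(M)}$ be the corresponding variable.
As $M\to\infty$, $X^{(M)}$ converges to $X$ in law, and all these variables have mean $0$ and variance $2v$.
Hence the squares of their sample means are uniformly integrable, and the left side of \eqref{eq:kernel} converges.
The right side converges by Lemma~\ref{lem:free}(ii) and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(b)]
For bounded continuous $g\ge0$, Theorem~\ref{thm:kernel} shows that $\int a_n(u)g(u)\,du$ is completely monotone in $n\ge1$.
Let $g$ run through an approximate identity at $u$.
Since $a_n$ is continuous, $(a_n(u))_{n\ge1}$ is completely monotone for each $u$.

Now let $\phi$ be as in (b), with $R_N(\phi)<\infty$.
Since $a_n\le a_N$ for $n\ge N$, the integrals \eqref{eq:taylor} are finite for $n\ge N$.
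We may therefore take differences under the integral sign, which gives \eqref{eq:cm}.
Also $R_n(\phi)\to0$ by dominated convergence.
If $\phi$ is strictly convex, then $R_n(\phi)>0$ for all $n$ by Jensen's inequality, so the inequalities are strict.
\end{proof}

\section{Complete monotonicity forces infinite divisibility}
\label{sec:converse}

The implication (b)$\Rightarrow$(c) is immediate.
In this section we assume (c) and prove (a).
Take $\mu=0$ and let $\chi(\xi)=\E[e^{i\xi X}]$.
The sample mean $\bar X_n$ has characteristic function $\chi(\xi/n)^n$, and we begin by extending it to complex sample sizes.

\begin{lemma}
\label{lem:extension}
There are an integer $N\ge1$ and a constant $C$ with the following property.
For each $\xi>0$ there is a holomorphic function $F_\xi$ on $H:=\{t:\re t>N\}$ such that
\[
F_\xi(n)=\chi(\xi/n)^n\ \text{ for integers }n>N,\qquad
\sup_H|F_\xi|\le1+C\xi^2,\qquad
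\lim_{t\to+\infty}F_\xi(t)=1.
\]
\end{lemma}

\begin{proof}
On the Banach space $C_b(\R)$ of bounded continuous real functions, define the continuous linear functionals $r_n(g)=\int a_n(u)g(u)\,du$.
Let $B$ be the closed ball $\{1\le g\le2\}$.
Let $B_N$ be the set of $g\in B$ for which $(r_n(g))_{n\ge N}$ satisfies \eqref{eq:cm}.
Each $B_N$ is closed, and their union is $B$ by (c) and Lemma~\ref{lem:taylor}.
By Baire's theorem, some $B_N$ has nonempty interior in $B$.
It therefore contains a ball $\{g:\|g-g_0\|_\infty\le\delta\}$ of $C_b(\R)$.

If $\|g\|_\infty\le1$, then
\[
r_n(g)=\frac{r_n(g_0+\delta g)-r_n(g_0-\delta g)}{2\delta}.
\]
Applying \eqref{eq:hausdorff} to both terms gives $r_n(g)=\int_{[0,1]} x^{n-N}\rho_g(dx)$ for $n\ge N$, where $\rho_g$ is a signed measure of total variation at most $r_N(g_0)/\delta$.
Take $g(u)=\cos\xi u$ and $g(u)=\sin\xi u$, and apply Lemma~\ref{lem:taylor} to $\phi(x)=e^{i\xi x}$.
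We obtain a complex measure $\rho_\xi$ of total variation at most $C:=2r_N(g_0)/\delta$ such that
\[
\chi(\xi/n)^n=1-\xi^2\int_{[0,1]}x^{n-N}\rho_\xi(dx),\qquad n\ge N.
\]
Define $F_\xi(t)=1-\xi^2\int_{(0,1]}x^{t-N}\rho_\xi(dx)$.
The first two properties are clear.
The limit of $F_\xi(t)$ as $t\to+\infty$ exists by dominated convergence.
Along the integers it equals $1$, by the law of large numbers.
\end{proof}

\begin{lemma}
\label{lem:rigid}
For every $\xi>0$, $t\in H$ and integer $k\ge1$,
\begin{equation}
\label{eq:power}
F_{k\xi}(kt)=F_\xi(t)^k.
\end{equation}
Moreover $0<|F_\xi(t)|\le1$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:power} are bounded and holomorphic on $H$.
At each integer $t=n>N$, both equal $\chi(\xi/n)^{kn}$.
These integers violate the Blaschke condition for the zeros of a bounded holomorphic function on a half-plane.
Hence the two sides agree on $H$.

It follows that $|F_\xi(t)|\le(1+Ck^2\xi^2)^{1/k}$.
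Letting $k\to\infty$ gives $|F_\xi|\le1$.

Suppose that $F_\xi(t_0)=0$ for some $t_0\in H$.
Since $F_\xi$ is not identically zero, this zero has a finite order $m\ge1$.
Put $k=m+2$.
By \eqref{eq:power}, $F_{k\xi}$ has a zero of order $km$ at $kt_0$.
But \eqref{eq:power} also gives
\[
F_{k\xi}(t)=F_{k\xi/(k-1)}\Big(\frac t{k-1}\Big)^{k-1}\qquad\text{for }\re t>(k-1)N,
\]
and this region contains $kt_0$.
So $k-1$ divides $km$, and hence divides $m$.
This is impossible, because $k-1=m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c)$\Rightarrow$(a)]
By Lemmas~\ref{lem:extension} and \ref{lem:rigid}, $F_\xi$ has a unique holomorphic logarithm $L_\xi$ on $H$ with $L_\xi(t)\to0$ as $t\to+\infty$.
It satisfies $\re L_\xi\le0$.
By \eqref{eq:power} and the normalization at infinity, $L_{k\xi}(kt)=kL_\xi(t)$.

For rational $\xi>0$, define
\[
Q_\xi(\tau):=-\frac{L_\xi(\xi\tau)}\xi,\qquad\re\tau>N/\xi.
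\]
Then $Q_{k\xi}$ extends $Q_\xi$ for every integer $k\ge1$.
Any two positive rationals have a common integer multiple.
So the $Q_\xi$ are restrictions of one holomorphic function $Q$ on the whole half-plane $\re\tau>0$.
This function satisfies $\re Q\ge0$, and $Q(\tau)\to0$ as $\tau\to+\infty$.

For rational $y>0$ and any integer $n>N$,
\[
\chi(y)^n=F_{ny}(n)=\exp\big(-ny\,Q(1/y)\big).
\]
Divide this identity for $n+1$ by the identity for $n$, and use continuity in $y$. We get
\begin{equation}
\label{eq:chi}
\chi(y)=\exp\big(-y\,Q(1/y)\big)\qquad\text{for all }y>0.
\end{equation}
As $y\downarrow0$ the exponent tends to $0$, while $\chi(y)=1-vy^2+o(y^2)$.
Therefore $\tau Q(\tau)\to v$ as $\tau\to+\infty$.

Lemma~\ref{lem:free}(iii) now applies to $G(w)=-iQ(-iw)/v$.
After reflecting the resulting measure, we find a probability measure $\beta$ such that
\[
Q(\tau)=v\int\frac{\beta(d\omega)}{\tau-i\omega}.
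\]
Substituting into \eqref{eq:chi} gives \eqref{eq:bondesson} for positive arguments.
Negative arguments follow by complex conjugation.
\end{proof}

\section{Maximum likelihood in exponential families}
\label{sec:expfam}

Let $A^*$ be the convex conjugate of the log-partition function.
The reverse KL divergence is the Bregman divergence of $A^*$ (see e.g.\ \cite[Section 5]{SY25}):
\[
\KL(P_{\widehat\theta_n}\,\|\,P_{\theta_*})=A^*(\bar X_n)-A^*(\mu)-\theta_*(\bar X_n-\mu).
\]
Taking expectations gives
\begin{equation}
\label{eq:bregman}
\widetilde{\mathcal E}_n=R_n(A^*).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(d)$\Rightarrow$(c)]
The first implication follows from \eqref{eq:bregman}.
For the second, let $1\le\phi''\le2$ and $L>0$.
The base measure $e^{-L\phi(x)}dx$ generates a regular family whose parameter space and mean space are both $\R$.
Call its log-partition function $A_L$.
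If $x_\theta$ maximizes $\theta x-L\phi(x)$, then
\[
-L(x-x_\theta)^2\le\theta x-L\phi(x)-(L\phi)^*(\theta)\le-\frac L2(x-x_\theta)^2.
\]
Exponentiating and integrating,
\[
\tfrac12\log(\pi/L)\le A_L(\theta)-(L\phi)^*(\theta)\le\tfrac12\log(2\pi/L).
\]
So $A_L^*-L\phi$ takes values in an interval of length $\frac12\log2$, and
\[
\big|L^{-1}R_n(A_L^*)-R_n(\phi)\big|\le\frac{\log2}{2L}.
\]
By (d) and \eqref{eq:bregman}, the sequence $(R_n(A_L^*))_{n\ge1}$ is completely monotone.
Letting $L\to\infty$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
The sufficient statistic has finite variance by regularity.
It lies in the open mean space almost surely, since the MLE exists for $n=1$.
Apply Theorem~\ref{thm:main}(b) to $A^*$ on that interval and use \eqref{eq:bregman}.

For the examples, the Gamma and inverse Gaussian laws have L\'evy densities on $(0,\infty)$ proportional to $x^{-1}e^{-cx}$ and $x^{-3/2}e^{-cx}$.
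The negative logarithms of Gamma variables with shape $a$ and of $\mathrm{Beta}(a,b)$ variables are infinitely divisible, with respective L\'evy densities
\[
\frac{e^{-ax}}{x(1-e^{-x})}=\sum_{k\ge0}\int_{a+k}^\infty e^{-\lambda x}d\lambda,
\qquad
\frac{e^{-ax}(1-e^{-bx})}{x(1-e^{-x})}=\sum_{k\ge0}\int_{a+k}^{a+b+k}e^{-\lambda x}d\lambda
\]
on $(0,\infty)$. All four densities are completely monotone.
\end{proof}

The following examples show the limits of Corollary~\ref{cor:reverse}.

\begin{proposition}
\label{prop:examples}
There are well-specified regular natural exponential families with mean space $\R$ in which, respectively:
\begin{enumerate}[label=(\roman*)]
\item the reverse KL risks are finite and $\widetilde{\mathcal E}_2-\widetilde{\mathcal E}_3<\widetilde{\mathcal E}_3-\widetilde{\mathcal E}_4$;
\item the true law is in the Bondesson class, and the forward KL risk $\E[\KL(P_{\theta_*}\|P_{\widehat\theta_n})]$ is finite but not monotone.
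\end{enumerate}
\end{proposition}

\begin{proof}
In both parts the base measure is the law of $X$, and $\theta_*=0$.

(i) Let $X$ be a uniform sign with probability $1-\varepsilon^3$, and otherwise let it have density $\frac\varepsilon2e^{-\varepsilon|x|}$. Then
\[
e^{A(\theta)}=(1-\varepsilon^3)\cosh\theta+\frac{\varepsilon^3}{1-\theta^2/\varepsilon^2},\qquad|\theta|<\varepsilon.
\]
We have $A\ge0$, and $A(\pm\varepsilon\sqrt{1-\varepsilon})\le2\varepsilon^2$. Hence
\[
\sqrt{1-\varepsilon}\,|x|-2\varepsilon\le A^*(x)/\varepsilon\le|x|.
\]
As $\varepsilon\to0$, $X$ converges to a uniform sign in $L^1$ under the obvious coupling.
So $\widetilde{\mathcal E}_n/\varepsilon$ converges to the sequence \eqref{eq:signs}, and the claim holds for small $\varepsilon$.

(ii) Let $S_t$ be the difference of two independent $\mathrm{Gamma}(t,1)$ variables, and take $X=S_\alpha$.
Then $A(\theta)=-\alpha\log(1-\theta^2)$, and the forward KL divergence equals $A(\widehat\theta_n)$.
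Solving the likelihood equation shows that the risk is $\alpha\,q(n\alpha)$, where
\[
q(t)=\E\log\frac{1+\sqrt{1+S_t^2/t^2}}2\le\E\sqrt{|S_t|/t}\le\frac{2\,\Gamma(t+\frac12)}{\sqrt t\,\Gamma(t)}.
\]
Thus $q(t)\to0$ as $t\downarrow0$, while $q(1)>0$.
For $\alpha=1/m$ with $m$ large, the risk with $m$ observations exceeds the risk with one.
\end{proof}

\section{Higher dimensions}
\label{sec:dimension}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
An affine change of variables reduces to $\mu=0$ and $\Sigma=I_d$.
Let $W\sim\mathcal N(0,I_d)$.

(i) Suppose first that $\phi$ is smooth with bounded Hessian. By the heat equation,
\[
-\frac d{dt}\E[\phi(W/\sqrt t)]=\frac{\E[\Delta\phi(W/\sqrt t)]}{2t^2}
=\frac{t^{d/2-2}}{2(2\pi)^{d/2}}\int e^{-t|x|^2/2}\Delta\phi(x)\,dx.
\]
The integral is a completely monotone function of $t$, since $\Delta\phi\ge0$.
For $d\le4$ the factor $t^{d/2-2}$ is completely monotone too, and so is the product.
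Integrating from $n$ to $\infty$ shows that $R_n(\phi)$ is completely monotone.
A Lipschitz convex function is a uniform limit of such functions, by mollification.
A general convex function is an increasing limit of Lipschitz convex functions, so monotone convergence finishes the proof.

(ii) Suppose that $R_n(\phi_r)$ is completely monotone for a sequence of values $r\downarrow0$, and let $m=\lceil r^{-2}\rceil$.
Then $j\mapsto\sqrt m\,R_{mj}(\phi_r)$ is completely monotone.
By the central limit theorem and uniform integrability, it converges pointwise to
\[
h(j):=\E\big[(|W|/\sqrt j-1)_+\big]=\frac1{\sqrt j}\int_{\sqrt j}^\infty\mathbb P(|W|>y)\,dy.
\]
So $h(j)=\int x^{j-1}\rho(dx)$ for a finite positive measure $\rho$ on $[0,1]$.
Since $\mathbb P(|W|>y)\sim c_d\,y^{d-2}e^{-y^2/2}$ with $c_d>0$, we have
\[
h(j)\sim c_d\,j^{(d-4)/2}e^{-j/2}.
\]
This exponential rate forces $\rho$ to be supported in $[0,e^{-1/2}]$.
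Then $e^{j/2}h(j)$ is bounded, which is false when $d\ge5$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wishart}]
The quantity $\operatorname{tr}(M\widehat\Sigma_n)$ is the sample mean of the variables $Z_i^\top MZ_i$.
After diagonalization, each of these is a linear combination of independent $\chi^2_1$ variables.
The Bondesson class contains the Gamma laws and is closed under real scaling and independent sums.
So Theorem~\ref{thm:main} gives the first claim, the constant case being trivial.

The entrywise loss is a finite sum of losses of this form.
For the Frobenius norm, use $\|D\|_F=\sqrt{\pi/2}\,\E|\operatorname{tr}(MD)|$, where $M$ has IID standard Gaussian entries, and apply Tonelli's theorem.
\end{proof}

\section{Variance estimation under forward KL}
\label{sec:forward}

Let $Y$ and $\Psi$ be as in Theorem~\ref{thm:forward}.
Since $Y>0$ is nonconstant with mean $1$, the function $\Psi$ is a strictly concave increasing bijection of $[0,\infty)$ with $\Psi'(0)=1$.
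Under the tilted law proportional to $e^{-yY}d\mathbb P$, the mean, variance and third central moment of $Y$ are $\Psi'(y)$, $-\Psi''(y)$ and $\Psi'''(y)$.
We write
\[
m:=\Psi',\qquad c:=-\frac{\Psi''}{(\Psi')^2},\qquad\gamma:=\frac{\Psi'\Psi'''}{(\Psi'')^2}.
\]
Differentiation gives
\begin{equation}
\label{eq:c-identities}
(1/m)'=c,\qquad c'/c=cm(2-\gamma).
\end{equation}

\subsection{An Exact Criterion}

\begin{lemma}
\label{lem:forward-laplace}
The risk $\mathcal E_n$ is finite if and only if $\int_0^\infty e^{-n\Psi(y)}dy<\infty$. In that case
\begin{equation}
\label{eq:forward-laplace}
2\mathcal E_n=\int_0^\infty e^{-n\Psi(y)}\,b(y)\,dy,
\end{equation}
and the integral converges absolutely.
\end{lemma}

\begin{proof}
The function $\log x+1/x$ lies between $\frac1{2x}-1$ and $x+\frac1x$.
So $\mathcal E_n$ is finite exactly when $\E[1/\bar Y_n]=n\int_0^\infty e^{-n\Psi}dy$ is finite.
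Insert the factor $1=\Psi'(y)\big(1+\int_0^yc\big)$ into this integral and apply Tonelli's theorem. This gives
\begin{equation}
\label{eq:inverse}
\E[1/\bar Y_n]-1=\int_0^\infty e^{-n\Psi(y)}c(y)\,dy.
\end{equation}

Now suppose that this is finite, so that $\E|\log\bar Y_n|<\infty$.
In Frullani's formula $\log x=\int_0^\infty(e^{-ny}-e^{-nxy})\,dy/y$, the integrand has a constant sign for each $x$.
Fubini's theorem therefore gives
\[
-\E[\log\bar Y_n]=\lim_{\varepsilon\downarrow0}\int_\varepsilon^\infty\frac{e^{-n\Psi(y)}-e^{-ny}}y\,dy.
\]
By substitution,
\[
\int_\varepsilon^\infty e^{-n\Psi}\frac{\Psi'}\Psi\,dy=\int_{\Psi(\varepsilon)}^\infty e^{-ny}\frac{dy}y.
\]
This differs from $\int_\varepsilon^\infty e^{-ny}dy/y$ by at most $\log(\varepsilon/\Psi(\varepsilon))$, which tends to $0$. Hence
\begin{equation}
\label{eq:log}
-\E[\log\bar Y_n]=\int_0^\infty e^{-n\Psi(y)}\Big(\frac1y-\frac{\Psi'(y)}{\Psi(y)}\Big)dy.
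\end{equation}
The integrand is nonnegative by concavity.
Subtracting \eqref{eq:log} from \eqref{eq:inverse} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}(i)]
Let $N$ be the first index with finite risk.
By \eqref{eq:forward-laplace}, $(2\mathcal E_n)_{n\ge N}$ is the moment sequence of a finite signed measure on $(0,1)$.
This measure is the image of $e^{-N\Psi(y)}b(y)\,dy$ under the injective map $y\mapsto e^{-\Psi(y)}$.
By Hausdorff's theorem and uniqueness, the curve is completely monotone exactly when that measure is positive.
Since $b$ is continuous, this is equivalent to \eqref{eq:b}.
\end{proof}

\subsection{Verifying the Criterion}

The next lemma says what must happen at the first zero of $b$.

\begin{lemma}
\label{lem:crossing}
Assume $\E Y^2<\infty$.
If $b$ is not strictly positive on $(0,\infty)$, then there is a point $y>0$ at which
\[
cy<1\qquad\text{and}\qquad\gamma\ge7+\frac2{cy}\Big(\frac y\Psi-1\Big).
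\]
\end{lemma}

\begin{proof}
Let $D=\Psi-ym$ and $\Phi=cy\Psi/D$.
Then $D>0$ and $D'=ycm^2$, and $b>0$ is equivalent to $\Phi>1$.
As $y\downarrow0$, we have $D\sim\operatorname{Var}(Y)y^2/2$ and $cy\Psi\sim\operatorname{Var}(Y)y^2$, so $\Phi\to2$.
Hence there is a first $y>0$ with $\Phi(y)=1$, and $(\log\Phi)'\le0$ there.

At this point, put $p=ym/\Psi\in(0,1)$ and $\lambda=y/\Psi>1$.
The equation $\Phi=1$ says that $cy=1-p$, and it gives $D'/D=m^2/\Psi$.
Using \eqref{eq:c-identities} and $1/m=\lambda/p$,
\begin{align*}
0\ge\frac{(\log\Phi)'}{cm}
&=2-\gamma+\frac1{cm}\Big(\frac1y+\frac m\Psi-\frac{m^2}\Psi\Big)
=2-\gamma+\frac{\lambda/p+\lambda-p}{1-p}\\
&=3-\gamma+\frac1{p(1-p)}+\frac{(\lambda-1)(1+1/p)}{1-p}
\;\ge\;7-\gamma+\frac{2(\lambda-1)}{cy}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}(ii)]
Since $\Psi(y)<y$, the point in Lemma~\ref{lem:crossing} would have $\gamma>7$.
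The hypothesis excludes this, so $b>0$.
\end{proof}

For log-concave data we use two classical moment inequalities.

\begin{lemma}
\label{lem:moments}
The moments $M_k=\E Z^k$ of a symmetric log-concave density satisfy
\[
M_4\ge\tfrac95M_2^2,\qquad M_2M_6\le\tfrac52M_4^2.
\]
\end{lemma}

\begin{proof}
The density of $|Z|$ is nonincreasing.
By Khinchin's representation, $|Z|$ has the law of $UV$ with $U$ uniform on $[0,1]$ and $V$ independent of $U$.
Thus $5M_4=\E V^4\ge(\E V^2)^2=9M_2^2$.

The density of $|Z|$ is also log-concave on $[0,\infty)$.
For such a density, $k\mapsto\E|Z|^k/\Gamma(k+1)$ is log-concave \cite{KPB61}.
Comparing $k=2,4,6$ gives $M_2M_6\le\frac{2!\,6!}{(4!)^2}M_4^2=\frac52M_4^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Rescale so that $\E Z^2=1$, and let $Y=Z^2$.
The density $f$ of $Z$ is bounded, and it is bounded below near $0$.
So $e^{-\Psi(y)}$ is of order $y^{-1/2}$ as $y\to\infty$.
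By Lemma~\ref{lem:forward-laplace}, the risk is finite exactly for $n\ge3$.

Each tilted density, proportional to $e^{-yz^2}f(z)$, is again symmetric and log-concave.
In terms of its moments,
\[
c=\frac{M_4}{M_2^2}-1,\qquad\gamma c^2=\frac{M_6}{M_2^3}-\frac{3M_4}{M_2^2}+2.
\]
Lemma~\ref{lem:moments} therefore gives, for every $y>0$,
\begin{equation}
\label{eq:lc-bounds}
c\ge\frac45,\qquad\gamma\le\frac52+\frac2c+\frac3{2c^2}.
\end{equation}
The first bound and \eqref{eq:c-identities} imply $m(y)\le(1+\frac45y)^{-1}$.
Writing $x=\frac45y$ and integrating,
\[
\frac y{\Psi(y)}\ge\frac x{\log(1+x)}\ge\sqrt{1+x}.
\]

Suppose that $b$ is not strictly positive, and take $y$ from Lemma~\ref{lem:crossing}.
There $x\le cy<1$, so $\sqrt{1+x}-1\ge\frac25x$ by concavity.
Hence $y/\Psi-1\ge\frac8{25}y$, and the lemma gives $\gamma\ge7+\frac{16}{25c}$.
Combining this with \eqref{eq:lc-bounds},
\[
\frac92\le\frac{34}{25c}+\frac3{2c^2}\le\frac{17}{10}+\frac{75}{32}<\frac92,
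\]
a contradiction.
Thus $b>0$ on $(0,\infty)$.
By \eqref{eq:forward-laplace}, all the inequalities \eqref{eq:cm} hold strictly for $n\ge3$.
\end{proof}

\end{document}
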